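# A Sharp Worst-Case Delay Threshold for the Stability Interval of a Linearized Time-Delayed Lur'e Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearization of the discrete-time, time-delayed Lur'e model of Paredes, Islam, Kouba, and Bernstein consists of a gain, a strictly proper asymptotically stable SISO plant, a washout filter, and a $d$-step delay. For plants without zeros on the unit circle, they showed that the stabilizing gains form one interval when $d$ is large. This paper asks how large $d$ must be in the worst case over the plant zeros. Let $\tau$ be the peak group delay of the all-pass filter that has the poles of the plant. If $d+1\ge\tau$, then the stabilizing gains form one interval, wherever the zeros lie. The magnitudes of its endpoints exceed the small-gain bound by a factor of at most $1+\frac{\pi^2}{8}\lambda^2+O(\lambda^3)$, where $\lambda=\tau/(d+1)$, and $\pi^2/8$ is optimal. The delay threshold is exact for finite-impulse-response plants of every order $n\ge3$. It is asymptotically exact for high powers of every asymptotically stable denominator. For these denominators, shortening the delay by any fixed fraction permits any prescribed number of disjoint stability intervals.

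## I. Introduction

Many self-excited oscillations begin when a parameter is increased until an equilibrium loses stability. It is then natural to speak of an onset value of the parameter. A single onset value is adequate, however, only if the equilibrium does not regain stability when the parameter is increased further.

The time-delayed Lur'e model of [1] places an asymptotically stable plant in feedback with a delay, a washout filter, and a saturation. Near its equilibrium the model is linear. Theorem 2.2 of [1] shows that, for every plant without zeros on the unit circle and every sufficiently long delay $d$, the gains that stabilize the linear loop form an interval $(\alpha_{d,\mathrm l},\alpha_{d,\mathrm u})$. It also shows that $-\alpha_{d,\mathrm l}$ and $\alpha_{d,\mathrm u}$ converge to the small-gain bound $\alpha_\infty$. The proof takes $d$ so large that the loop phase is monotonic, and this delay diverges when a zero approaches the unit circle from inside. No convergence rate is stated, and zeros on the unit circle are left for future work.

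Conditions for a bounded, nonconvergent response of the nonlinear model were later given in [2], [3]. Example 2.6 of [2] is a washout loop that regains stability at a higher gain. The number of stability intervals of a general SISO loop is studied in [4], [5]. By [5], a loop with $\nu$ states has at most $\lceil\nu/2\rceil$ of them. Since each step of delay adds a state, this bound grows with $d$.

The present paper determines how far the two conclusions of [1] can be made independent of the zeros. For a denominator $D$ with roots $\mu_1,\dots,\mu_n$ in the open unit disk, define

$$
\tau(D)\triangleq\max_{\theta\in\mathbb R}\sum_{i=1}^n\frac{1-|\mu_i|^2}{|e^{\jmath\theta}-\mu_i|^2}.\tag{1}
$$

For strictly proper SISO plants with denominator $D$, the results are these.

1. If $d+1\ge\tau(D)$, then the stabilizing gains form an interval for every numerator. Its endpoints obey an explicit bound whose leading constant is optimal.
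2. For $D(z)=z^n$ and $d\ge1$, the interval property holds for every numerator if and only if $d+1\ge\tau(D)=n$.
3. Fix an asymptotically stable $D_0$, a number $c\in(0,1)$, and an integer $J$. If $D=D_0^k$ with $k$ large and $d+1\le c\,\tau(D)$, then some numerator produces at least $J$ stability intervals.

These are worst-case statements. An individual plant can have the interval property at a shorter delay. Only the stability of the equilibrium is considered here.

The upper bound starts from a Bernstein inequality of Li, Mohapatra, and Rodriguez [6]. We integrate it away from a point of peak gain, an idea that goes back to M. Riesz [7], and compare the Nyquist plot with an epicycloid. A different covering problem, for univalent trinomials, is solved in [8]. The third result uses the Hermite–Walsh interpolation formula [9, Ch. VIII]. The forms of these tools that we need are derived below.

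Section II proves the upper bound. Section III gives the matching construction for finite impulse responses. Section IV transfers that construction to other poles and examines the sharpness of the endpoint bound.

As in [1], $\mathbb N\triangleq\{0,1,\dots\}$, $\mathbb P\triangleq\{1,2,\dots\}$, and $\operatorname{spr}(p)$ is the largest magnitude of a root of the polynomial $p$. The open unit disk, its closure, and the unit circle are $\mathbb D$, $\overline{\mathbb D}$, and $\mathbb T$. We write $\|f\|\triangleq\max_{\overline{\mathbb D}}|f|$, and $\angle$ denotes a continuous phase angle.

## II. Linear Feedback Model with Long Delay

A *plant* is a ratio $G=N/D$ of nonzero real polynomials such that $D$ is monic, $\operatorname{spr}(D)<1$, and $\deg N<n\triangleq\deg D$. The plant is *regular* if $\deg N=n-1$, $N$ and $D$ are coprime, and $N$ has no roots on $\mathbb T$. Regular plants satisfy the standing assumptions of [1]. For fixed $D$, their numerators are dense in the real polynomials of degree less than $n$. Regularity is not assumed in this section.

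For $d\in\mathbb N$ and $\alpha\in\mathbb R$, the loop transfer function and characteristic polynomial of [1] are

$$
L_d(z)\triangleq\frac{(z-1)N(z)}{z^{d+1}D(z)},\qquad p_{d,\alpha}(z)\triangleq z^{d+1}D(z)-\alpha(z-1)N(z).
$$

The set of stabilizing gains is $\mathcal S_d\triangleq\{\alpha\in\mathbb R:\operatorname{spr}(p_{d,\alpha})<1\}$. It is open and contains $0$.

Let $\tilde N(x)\triangleq x^{n-1}N(1/x)$ and $\tilde D(x)\triangleq x^nD(1/x)$, and define

$$
f_d(x)\triangleq L_d(1/x)=x^{d+1}(1-x)\frac{\tilde N(x)}{\tilde D(x)}.\tag{2}
$$

Since $x^{n+d+1}p_{d,\alpha}(1/x)=\tilde D(x)(1-\alpha f_d(x))$, for all $\alpha\ne0$,

$$
\operatorname{spr}(p_{d,\alpha})<1\iff\tfrac1\alpha\notin f_d(\overline{\mathbb D}),\qquad
\operatorname{spr}(p_{d,\alpha})>1\iff\tfrac1\alpha\in f_d(\mathbb D).\tag{3}
$$

The number $\alpha_\infty\triangleq1/\|f_d\|$ is independent of $d$ and agrees with the one in [1].

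We repeatedly use two facts about a nonconstant function $f$ that is analytic near $\overline{\mathbb D}$.

- **(F1)** $f$ is real at only finitely many points of $\mathbb T$. Otherwise the real-analytic function $\operatorname{Im}f(e^{\jmath\theta})$ vanishes identically, which makes $f$ constant.
- **(F2)** A ray that misses $f(\mathbb T)$ also misses $f(\overline{\mathbb D})$. Indeed, $f(\mathbb T)$ has winding number zero about each point of the ray.

For $u\in\mathbb D$, let $P(u)\triangleq\operatorname{Re}\frac{1+u}{1-u}=\frac{1-|u|^2}{|1-u|^2}$. For $\ell\in\mathbb P$ and $\tau>0$, let $\mathcal F(\ell,\tau)$ be the set of nonzero functions

$$
f(x)=\frac{x^\ell Q(x)}{\prod_{i=1}^n(1-\mu_ix)},
$$

where $n\in\mathbb P$, $Q$ is a polynomial of degree at most $n$, $\mu_i\in\mathbb D$, and $\sum_iP(\mu_ix)\le\tau$ on $\overline{\mathbb D}$. The maximum principle for harmonic functions gives $f_d\in\mathcal F(d+1,\tau(D))$. If $f\in\mathcal F(\ell,\tau)$, $\alpha\neq0$, and $s\in(0,1]$, then $x\mapsto\alpha f(sx)$ also belongs to $\mathcal F(\ell,\tau)$.

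The first lemma is a version of the inequality in [6].

**Lemma 2.1.** Let $f\in\mathcal F(\ell,\tau)$ and $x\in\mathbb T$. Then

$$
|xf'(x)-\ell f(x)|+|xf'(x)-(\ell+\tau)f(x)|\le\tau\|f\|.\tag{4}
$$

**Proof.** Let $R(x)\triangleq f(x)/x^\ell$, so that $\|R\|=\|f\|$. Let $c\in\mathbb C$ satisfy $|c|>\|f\|$. Since $R-c$ has no zeros in $\overline{\mathbb D}$, there exist $\zeta_1,\dots,\zeta_n\in\mathbb D$, possibly zero, such that

$$
R(x)-c=(R(0)-c)\prod_{i=1}^n\frac{1-\zeta_ix}{1-\mu_ix}.
$$

Logarithmic differentiation yields

$$
\operatorname{Re}\frac{xR'(x)}{R(x)-c}=\frac12\sum_{i=1}^n\big[P(\mu_ix)-P(\zeta_ix)\big]<\frac\tau2,
$$

and thus $|xR'|<|\tau R-xR'-\tau c|$. Since $c$ is arbitrary, the closed disk with center $\tau R-xR'$ and radius $|xR'|$ has no point of magnitude greater than $\tau\|f\|$. Hence $|xR'|+|\tau R-xR'|\le\tau\|f\|$, which is (4). $\square$

Next, for $\lambda\in(0,1]$, let $\gamma\triangleq\lambda/(2+\lambda)$ and define the epicycloid arc

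$$
E(t)\triangleq e^{\jmath t/\gamma}(\cos t-\jmath\gamma\sin t),\qquad t\in[0,\pi/2].\tag{5}
$$

Then

$$
|E(t)|^2=1-(1-\gamma^2)\sin^2t,\qquad\frac{\mathrm d}{\mathrm dt}\angle E(t)=\frac1\gamma-\frac{\gamma}{|E(t)|^2}.\tag{6}
$$

Hence $|E|$ decreases from $1$ to $\gamma$, while $\angle E$ increases from $0$ to $\frac\pi2(\frac1\gamma-1)=\pi/\lambda\ge\pi$. Let $t_\lambda$ be the unique solution of $\angle E(t_\lambda)=\pi$, and define

$$
M(\lambda)\triangleq\frac1{|E(t_\lambda)|}\in(1,1/\gamma].\tag{7}
$$

The function $M$ is continuous on $(0,1)$, and $M(1)=3$. Since $t/\gamma-t\le\angle E(t)\le t/\gamma$, we have $\pi\gamma\le t_\lambda\le\pi\lambda/2$. Therefore, as $\lambda\downarrow0$,

$$
M(\lambda)=1+\tfrac{\pi^2}{8}\lambda^2+O(\lambda^3).\tag{8}
$$

Finally, define the continuous function $\Psi\colon[\gamma,1]\to\mathbb R$ by $\Psi(|E(t)|)=\angle E(t)$. Then $\Psi(1)=0$ and $\Psi(1/M(\lambda))=\pi$, and (6) gives

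$$
\Psi'(\rho)=-\frac1{\gamma\rho}\sqrt{\frac{\rho^2-\gamma^2}{1-\rho^2}},\qquad\rho\in(\gamma,1).\tag{9}
$$

The next lemma shows that the phase is monotonic wherever the magnitude is not too small, and that this part of the Nyquist plot makes a full turn.

**Lemma 2.2.** Let $f\in\mathcal F(\ell,\tau)$, where $\lambda\triangleq\tau/\ell\le1$, and let $M\triangleq M(\lambda)$. Then:

*i*) If $|f(e^{\jmath\theta})|>\gamma\|f\|$, then $\frac{\mathrm d}{\mathrm d\theta}\angle f(e^{\jmath\theta})>0$.

*ii*) $f(\mathbb T)$ meets the ray $[\|f\|/M,\infty)$.

**Proof.** Let $x=e^{\jmath\theta}$ and $\rho(\theta)\triangleq|f(x)|/\|f\|$. Where $\rho>0$, let $\varphi(\theta)\triangleq\angle f(x)$ and $w\triangleq xf'(x)/f(x)$. Then $\varphi'=\operatorname{Re}w$ and $\rho'/\rho=-\operatorname{Im}w$.

By (4), $w$ lies in the filled ellipse with foci $\ell$ and $\ell+\tau$ and major axis $\tau/\rho$. Its center is $c\triangleq\ell+\tau/2$, and $\tau/2=\gamma c$. Thus there exist real $\xi,\eta$ with $\xi^2+\eta^2\le1$ such that

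$$
w=c+a\xi+\jmath b\eta,\qquad a\triangleq\frac{\gamma c}\rho,\qquad b\triangleq\frac{\gamma c\sqrt{1-\rho^2}}\rho.
$$

If $\rho>\gamma$, then $a<c$, which proves *i*).

To prove *ii*), consider a point where $\gamma<\rho<1$. The Cauchy–Schwarz inequality gives $\sqrt{c^2-a^2}\,|\eta|-a\xi\le c$. Hence

$$
\frac{|\rho'|}\rho=b|\eta|\le\frac{b\,(c+a\xi)}{\sqrt{c^2-a^2}}=\gamma\sqrt{\frac{1-\rho^2}{\rho^2-\gamma^2}}\;\varphi',
$$

and (9) implies

$$
|(\Psi\circ\rho)'|\le\varphi'.\tag{10}
$$

Recall that $1/M\ge\gamma$. If $\rho>1/M$ everywhere, then $\varphi$ increases by a positive multiple of $2\pi$ over a period, and *ii*) follows.

Otherwise, choose $\theta_0$ with $\rho(\theta_0)=1$, and let $\theta_-<\theta_0<\theta_+$ be the nearest points at which $\rho=1/M$. By *i*), $\varphi$ increases on $[\theta_-,\theta_+]$. Let $\theta_1$ be the last point of $[\theta_0,\theta_+]$ at which $\rho=1$. Applying (10) on $(\theta_1,\theta_+)$ yields

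$$
\varphi(\theta_+)-\varphi(\theta_0)\ge\varphi(\theta_+)-\varphi(\theta_1)\ge\Psi(1/M)-\Psi(1)=\pi.
$$

In the same way, $\varphi(\theta_0)-\varphi(\theta_-)\ge\pi$. Thus $\varphi$ is a multiple of $2\pi$ at some point of $[\theta_-,\theta_+]$, and $\rho\ge1/M$ there. $\square$

**Lemma 2.3.** In the setting of Lemma 2.2, assume that $1\notin f(\overline{\mathbb D})$. Then $\|f\|<M$, and $f(\overline{\mathbb D})$ misses $[1,\infty)$.

**Proof.** First assume that $\|f\|\le M$, so that $\gamma\|f\|\le1$. By *i*) of Lemma 2.2, every intersection of the curve $f(e^{\jmath\theta})$ with $(1,\infty)$ is a transversal upward crossing. The number of intersections in one period is therefore the winding number about $1$, which is zero by the argument principle. Hence $f(\mathbb T)$ misses $[1,\infty)$, and, by (F2), so does $f(\overline{\mathbb D})$.

Now suppose that $\|f\|\ge M$. Since $f(0)=0$, there exists $s\in(0,1]$ such that $h(x)\triangleq f(sx)$ satisfies $\|h\|=M$. The first paragraph, applied to $h$, shows that $h(\mathbb T)$ misses $[1,\infty)$. This contradicts *ii*) of Lemma 2.2. $\square$

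**Theorem 2.4.** Let $G=N/D$ be a plant, let $d\in\mathbb N$ satisfy $d+1\ge\tau(D)$, and let $\lambda\triangleq\tau(D)/(d+1)$. Then there exist $\alpha_{d,\mathrm l}<0<\alpha_{d,\mathrm u}$ such that:

*i*) $\mathcal S_d=(\alpha_{d,\mathrm l},\alpha_{d,\mathrm u})$.

*ii*) Both $-\alpha_{d,\mathrm l}$ and $\alpha_{d,\mathrm u}$ lie in $[\alpha_\infty,M(\lambda)\alpha_\infty]$.

*iii*) $\operatorname{spr}(p_{d,\alpha})>1$ for all real $\alpha\notin[\alpha_{d,\mathrm l},\alpha_{d,\mathrm u}]$.

**Proof.** By (3), $\mathcal S_d$ contains $(-\alpha_\infty,\alpha_\infty)$. Let $\alpha\in\mathcal S_d$ be nonzero. Lemma 2.3, applied to $\alpha f_d$, shows that $|\alpha|<M(\lambda)\alpha_\infty$ and that $\alpha/t\in\mathcal S_d$ for all $t\ge1$. Since $\mathcal S_d$ is open, *i*) and *ii*) follow.

To prove *iii*), suppose that $\alpha>\alpha_{d,\mathrm u}$ and $\operatorname{spr}(p_{d,\alpha})\le1$. By (3), Lemma 2.3 applies to $\alpha f_d(sx)$ for all $s\in(0,1)$. Thus $f_d(\mathbb D)$ misses $[1/\alpha,\infty)$. However, *i*) and (3) imply that $[1/\alpha,1/\alpha_{d,\mathrm u}]\subset f_d(\overline{\mathbb D})$. This segment must lie in $f_d(\mathbb T)$, contrary to (F1). Replacing $G$ by $-G$ covers negative gains. $\square$

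Theorem 2.4 and (8) extend statements *iv*) and *v*) of [1, Theorem 2.2] to plants with zeros on the unit circle.

**Example 2.5.** Let $G(z)=(z+s)/z^2$. For $s\in(0,1)$, the slope of $\angle L_d(e^{\jmath\theta})$ at $\theta=\pi$ is $\frac1{1-s}-d-\frac52$. The delay needed for a monotonic phase thus diverges as $s\uparrow1$. Since $\tau(z^2)=2$, Theorem 2.4 applies for all $d\ge1$ and all real $s$. $\diamond$

**Example 2.6.** Let $G(z)=1/z$, so that $\lambda=1/(d+1)$ and $\alpha_\infty=\frac12$. The crossing angles computed in [1] show that the endpoints of $\mathcal S_d$ have magnitudes $\frac12$ and $\frac12\sec\frac{\pi}{2d+3}$. Since

$$
\sec\tfrac\pi{2d+3}=1+\tfrac{\pi^2}8\lambda^2+O(\lambda^3),
$$

neither the exponent $2$ nor the constant $\pi^2/8$ in the endpoint bound can be improved. $\diamond$

## III. Linear Feedback Model with Finite Impulse Response

For $D(z)=z^n$, Theorem 2.4 requires $d\ge n-1$. This section shows that one step less does not suffice when $n\ge3$. The construction places all but one of the closed-loop poles on the unit circle and then moves the poles slightly inward while retaining the washout zero.

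**Lemma 3.1.** Let $\ell\ge2$ be an integer. There exists a real polynomial $F(x)=\sum_{i=\ell}^{2\ell+1}F_ix^i$ such that $F(1)=0$, $1\notin F(\overline{\mathbb D})$, and $F(\mathbb D)$ meets $(1,\infty)$.

**Proof.** For $g\in[0,1)$ and $a\in\mathbb R$, define the polynomials

$$
V(x)\triangleq x^\ell(1-gx),\qquad H(x)\triangleq1+aV(x)+x^{\ell+1}\,\frac{V(x)-V(g)}{x-g}.
$$

Then $x^\ell$ divides $H-1$. For $g>0$, $H$ has degree $2\ell+1$ and leading coefficient $-g$.

For $x=e^{\jmath\theta}$ with $\theta\in[0,\pi]$, write $1-gx=Re^{\jmath\chi}$, where $R>0$ and $\chi\in(-\pi/2,0]$. Let $\Phi\triangleq\ell\theta+\chi$. Then $V(x)=Re^{\jmath\Phi}$ and $x^{\ell+1}/(x-g)=e^{\jmath\Phi}/R$, so that

$$
H(e^{\jmath\theta})=e^{\jmath\Phi}S(\theta),\qquad S\triangleq2\cos\Phi+\kappa,\qquad\kappa\triangleq aR-\frac{V(g)}R.\tag{11}
$$

For now, set

$$
a=a_g\triangleq\frac{g^\ell(1+g)-1}{1-g},
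$$

which gives $\kappa(0)=-1$ and $H(1)=1$.

Let $\theta_0\triangleq0$. For $i=1,\dots,\ell-1$, choose $\theta_i\in(0,\pi)$ with $\Phi(\theta_i)=i\pi$. Then $i\pi/\ell\le\theta_i<(i+\frac12)\pi/\ell$, so these points increase with $i$, and $\theta_*\triangleq\theta_{\ell-1}\ge\pi/2$. On $[\pi/2,\pi]$,

$$
\Phi'=\ell+\frac{g^2-g\cos\theta}{R^2}\ge\ell.
$$

Hence $\theta_*$ is unique and depends continuously on $g$. Define $\sigma\triangleq(-1)^\ell$ and $K(g)\triangleq\sigma\kappa(\theta_*)$. By (11),

$$
H(e^{\jmath\theta_*})=2-K(g).\tag{12}
$$

We claim that there exists $g_0\in(0,1)$ such that $K(g_0)=2$, $K(g)>2$ for all $g$ slightly greater than $g_0$, and, for $g=g_0$,

$$
|\kappa|<2\ \text{ on }[0,\theta_*),\qquad\sigma\kappa'(\theta_*)>0.\tag{13}
$$

In both cases below, we use the fact that $R'>0$ on $(0,\pi)$ when $g>0$.

Suppose that $\ell$ is even. Let $g_1\in(0,1)$ satisfy $a_{g_1}=0$, so that $K(g_1)<0$. For $g\in(g_1,1)$, we have $a_g>0$, $R(\theta_*)\ge1$, and $0<V(g)<1$. Thus $K(g)\ge a_g-1\to\infty$ as $g\uparrow1$. Let $g_0$ be the largest solution of $K(g)=2$ in $(g_1,1)$. For $g=g_0$, we have $\kappa'>0$ on $(0,\pi)$, $\kappa(0)=-1$, and $\kappa(\theta_*)=2$. This gives (13).

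Suppose that $\ell$ is odd, so that $\ell\ge3$ and $\theta_*\ge2\pi/3$. Then $K(0)=1$, and $a_g<0$ for all $g\in[0,\frac12]$. For $g=\frac12$, we have $-a_g\ge13/8$ and $R(\theta_*)\ge\sqrt7/2$. Thus $K(\frac12)\ge13\sqrt7/16>2$. Let $g_0$ be the largest solution of $K(g)=2$ in $(0,\frac12)$. For $g=g_0$, the quantity $-\kappa=|a|R+V(g)/R$ is a positive convex function of $R$ that equals $1$ at $R(0)$ and $2$ at $R(\theta_*)$. This gives (13) and proves the claim.

Now let $g=g_0$. By (13), $S(\theta_i)$ has sign $(-1)^i$ for $0\le i\le\ell-2$. Furthermore, $S(\theta_*)=0$ and $\sigma S'(\theta_*)=\sigma\kappa'(\theta_*)>0$. Hence, for small $\eta>0$, $S$ strictly alternates in sign at the $\ell+1$ points

$$
\theta_0<\dots<\theta_{\ell-2}<\theta_*-\eta<\theta_*+\eta.
$$

With these points held fixed, the alternation persists for all $(g,a)$ near $(g_0,a_{g_0})$. For such parameters, $S$ has at least $\ell$ zeros in $(0,\pi)$, and so $H$ has $2\ell$ roots on $\mathbb T$. Since $H(0)=1$ and the leading coefficient is $-g$, the remaining root has magnitude $1/g>1$.

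Fix $g$ slightly greater than $g_0$. Then $H$ has no roots in $\mathbb D$ for all $a$ near $a_g$. For $a=a_g$, (11) and (12) show that $\operatorname{Re}H(e^{\jmath\theta})<0$ near $\theta_*$ and that $\operatorname{Im}H(e^{\jmath\theta})$ changes sign at $\theta_*$. By continuity, there exists $r_0<1$ such that, for all $a$ near $a_g$, $H$ takes a negative real value on the circle $|x|=r_0$.

Finally, since $V(1)\ne0$, for $r$ near $1$ the equation $H(r)=1$ has a unique solution $a$, which tends to $a_g$ as $r\to1$. Choose $r\in(r_0,1)$ close to $1$, together with this $a$. Then $F(x)\triangleq1-H(rx)$ has the required properties. $\square$

**Theorem 3.2.** Let $n,d\in\mathbb P$. Then $\mathcal S_d$ is an interval for every plant with denominator $z^n$ if and only if $d\ge n-1$. If $d\le n-2$, then there exist a regular plant with denominator $z^n$ and gains $0<\alpha_1<\alpha_2$ such that

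$$
\operatorname{spr}(p_{d,\alpha_2})<1<\operatorname{spr}(p_{d,\alpha_1}).\tag{14}
$$

**Proof.** Since $\tau(z^n)=n$, sufficiency follows from Theorem 2.4.

Let $d\le n-2$, and take $F$ from Lemma 3.1 with $\ell=d+1$. Then $F(x)=x^{d+1}(1-x)\tilde N(x)$, where $\deg\tilde N\le d+1\le n-1$. By (2), $F=f_d$ for a plant with denominator $z^n$. Let $t>1$ belong to $F(\mathbb D)$. By (3), $\alpha_1\triangleq1/t$ and $\alpha_2\triangleq1$ satisfy (14). These strict inequalities survive a small perturbation of $N$ that makes the plant regular. Since $0\in\mathcal S_d$, the set $\mathcal S_d$ is not an interval. $\square$

## IV. Linear Feedback Model with Prescribed Poles

Throughout this section, $D_0$ is a nonconstant monic real polynomial with $\operatorname{spr}(D_0)<1$, and $\tau_0\triangleq\tau(D_0)$. By (1), $\tau(D_0^k)=k\tau_0$. The next lemma reproduces several scaled copies of a given Nyquist plot, each in its own narrow frequency band near the peak in (1).

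**Lemma 4.1.** Let $q,m,J\in\mathbb P$, let $F(x)=\sum_{i=q}^{q+m}F_ix^i$ be a nonzero real polynomial, let $u_1,\dots,u_J>0$, and define $\Omega\triangleq\bigcup_{j=1}^Ju_jF(\overline{\mathbb D})$. Let $c\in(0,q/m)$, and let $d_k\in\mathbb N$ satisfy $d_k+1\le ck\tau_0$ for all large $k$. Then there exist regular plants $N_k/D_0^k$ whose functions (2) at delay $d_k$, denoted by $f^{(k)}$, satisfy:

*i*) $\max_{x\in\overline{\mathbb D}}\operatorname{dist}(f^{(k)}(x),\Omega)\to0$ as $k\to\infty$.

*ii*) For each $j$ and each nonzero $x_0\in\mathbb D$, $u_jF(x_0)\in f^{(k)}(\mathbb D)$ for all large $k$.

**Proof.** Choose $\beta>0$, $\tau_1$, and $\tau_2$ such that

$$
\frac mq c\tau_0+(q+m)\beta\le\tau_1<\tau_2<\tau_0.\tag{15}
$$

Let $I\subset\mathbb T$ be the set on which the sum in (1) for $D_0$ is at least $(\tau_2+\tau_0)/2$. It is symmetric under conjugation and has nonempty interior in $\mathbb T$. Choose distinct interior points $\zeta_1,\dots,\zeta_J$ with positive imaginary parts, and let $\zeta_{J+j}\triangleq\bar\zeta_j$ and $u_{J+j}\triangleq u_j$.

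With $\ell\triangleq d_k+1$, $a\triangleq\lceil\ell/q\rceil$, and $b\triangleq\lfloor\beta k\rfloor$, define

$$
w_j(x)\triangleq\frac{1+\bar\zeta_jx}2,\qquad\phi_j(x)\triangleq(\bar\zeta_jx)^aw_j(x)^b,\qquad h_k(x)\triangleq x^{-\ell}\sum_{j=1}^{2J}u_jF(\phi_j(x)).
$$

Since $qa\ge\ell$, $h_k$ is a real polynomial. It is a linear combination, with coefficients bounded in $k$, of the terms $x^{ia-\ell}w_j(x)^{ib}$, where $q\le i\le q+m$ and

$$
0\le ia-\ell\le\frac mq\ell+q+m.\tag{16}
$$

We first approximate $h_k$ by a rational function with denominator $\tilde D_0^k$. Let $B\triangleq D_0/\tilde D_0$. This is a finite Blaschke product, so $|B|\le1$ on $\overline{\mathbb D}$ and $|B|\ge1$ outside $\mathbb D$. As $\varrho\downarrow1$, the ratio $\log|B(\varrho e^{\jmath\theta})|/\log\varrho$ converges uniformly to the sum in (1).

There exists $\omega\in(0,1)$ such that, for all $\varrho$ near $1$ and all $j$, $|w_j(t)|\le\omega$ whenever $|t|=\varrho$ and $t/\varrho\notin I$. Fix such a $\varrho>1$ so close to $1$ that $\varrho\operatorname{spr}(D_0)<1$, $\varrho^{\tau_0}\omega^\beta<1$, and $|B(t)|\ge\varrho^{\tau_2}$ whenever $t/\varrho\in I$. Since $|w_j(t)|\le\varrho$ on $|t|=\varrho$, (15) and (16) give a constant $C$ such that, on this circle,

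$$
\left|\frac{h_k(t)}{B(t)^k}\right|\le
\begin{cases}
C\varrho^{-k(\tau_2-\tau_1)},&t/\varrho\in I,\\
C(\varrho^{\tau_0}\omega^\beta)^k,&t/\varrho\notin I.
\end{cases}\tag{17}
$$

Define

$$
R_k(x)\triangleq\frac1{2\pi\jmath}\oint_{|t|=\varrho}\frac{h_k(t)}{B(t)^k}\,\frac{B(t)^k-B(x)^k}{t-x}\,\mathrm dt.
$$

The polynomial $x\mapsto B(t)^k\tilde D_0(x)^k-D_0(x)^k$ vanishes at $x=t$. Hence $\tilde D_0^kR_k$ is a polynomial of degree less than $k\deg D_0$, and it is real by conjugate symmetry. Cauchy's formula and (17) yield

$$
\|h_k-R_k\|\le\frac\varrho{\varrho-1}\max_{|t|=\varrho}\left|\frac{h_k(t)}{B(t)^k}\right|\to0.
$$

Since $|w_j(1)|<1$, we have $h_k(1)\to0$, and thus $R_k(1)\to0$. Write

$$
R_k(x)-R_k(1)=(1-x)\frac{\tilde N_k(x)}{\tilde D_0(x)^k},\qquad\deg\tilde N_k<k\deg D_0.
$$

After a sufficiently small perturbation of $\tilde N_k$, this defines regular plants for which

$$
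\Big\|f^{(k)}-\sum_{j=1}^{2J}u_jF\circ\phi_j\Big\|\to0.\tag{18}
$$

To prove *i*), choose disjoint neighborhoods $U_j$ of the points $\zeta_j$. Each $\phi_j$ maps $\overline{\mathbb D}$ into itself and tends to $0$ uniformly on $\overline{\mathbb D}\setminus U_j$. Since $F(0)=0$, at each point all but at most one term of the sum in (18) is uniformly small. Every term lies in $\Omega$, so *i*) follows.

To prove *ii*), let $\nu\triangleq a+b/2$, so that $\nu\to\infty$ and $b/\nu^2\to0$. Locally uniformly on the half-plane $\operatorname{Re}s>0$,

$$
\phi_j(\zeta_je^{-s/\nu})=e^{-s}\cosh^b\!\Big(\frac s{2\nu}\Big)\to e^{-s}.
$$

The other terms in (18) tend to zero at these points. Hence $f^{(k)}(\zeta_je^{-s/\nu})$ converges locally uniformly to the nonconstant function $u_jF(e^{-s})$. Hurwitz's theorem gives *ii*). $\square$

Theorem 2.4 allows only one stability interval when $d+1\ge\tau(D)$. The next result shows that no bound on their number holds at any smaller fixed multiple of $\tau(D)$.

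**Theorem 4.2.** Let $c\in(0,1)$ and $J\in\mathbb P$. There exists $k_0$ such that, for all $k\ge k_0$ and all $d\in\mathbb N$ with $d+1\le c\,\tau(D_0^k)$, some regular plant with denominator $D_0^k$ has a set $\mathcal S_d$ with at least $J$ connected components.

**Proof.** Choose an integer $q\ge2$ with $c<q/(q+1)$, and let $\hat F$ be given by Lemma 3.1 with $\ell=q$. Let $r_0\in(0,1)$ be the least $r$ such that $\hat F(r\overline{\mathbb D})$ meets $[1,\infty)$. By minimality, the intersection at $r=r_0$ lies in $\hat F(r_0\mathbb T)$. It is therefore finite by (F1), and it does not contain $1$. Let $t_0>1$ be its largest element. For some $\eta>0$,

$$
\hat F(r_0\overline{\mathbb D})\cap\big[t_0/(1+\eta),\infty\big)=\{t_0\}.\tag{19}
$$

Choose $1\le u_1<v_1<u_2<\dots<u_J<v_J\le1+\eta$. By (19), none of the numbers $v_it_0/u_j$ lies in $\hat F(r_0\overline{\mathbb D})$. This remains true when $r_0$ is replaced by a slightly larger $r_1$.

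Let $F(x)\triangleq\hat F(r_1x)$, and apply Lemma 4.1 with $m=q+1$ and any sequence $d_k$ allowed there. We have $t_0\in F(\mathbb D\setminus\{0\})$, and no $v_it_0$ lies in the compact set $\Omega$. Hence, by (3), for all large $k$ the gains $1/(v_jt_0)$ belong to $\mathcal S_{d_k}$ and the gains $1/(u_jt_0)$ do not. These gains interlace, so $\mathcal S_{d_k}$ has at least $J$ components.

To obtain a single $k_0$ for all delays, choose $d_k$ to be a delay in the stated range for which the conclusion fails, if there is one, and let $d_k=0$ otherwise. The preceding paragraph shows that failure occurs for only finitely many $k$. $\square$

Let $d^*(D)$ be the least element of $\mathbb N$ such that $\mathcal S_d$ is an interval for all $d\ge d^*(D)$ and all plants with denominator $D$. Theorems 2.4, 3.2, and 4.2 combine as follows.

**Corollary 4.3.** For every plant denominator $D$, $d^*(D)\le\lceil\tau(D)\rceil-1$. Equality holds for $D(z)=z^n$ with $n\ge3$. Furthermore, for every $D_0$,

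$$
\lim_{k\to\infty}\frac{d^*(D_0^k)}{\tau(D_0^k)}=1.
$$

**Example 4.4.** Fix $r\in[0,1)$, and consider all plants of order $n$ whose poles satisfy $|z|\le r$. Then $\tau(D)\le n\frac{1+r}{1-r}$, with equality for $D(z)=(z-r)^n$. By Corollary 4.3, the least delay beyond which all of these plants have one stability interval is $(1+o(1))\,n\frac{1+r}{1-r}$ as $n\to\infty$. $\diamond$

Example 2.6 shows that the endpoint bound is sharp as $\lambda\downarrow0$. The last result shows that it is also approached as $\lambda$ tends to any of $\frac12,\frac13,\frac14,\dots$.

**Theorem 4.5.** Let $q\ge2$ be an integer, and let $\varepsilon\in(0,\frac12)$. There exist $k\in\mathbb P$, $d\in\mathbb N$, and a regular plant with denominator $D_0^k$ such that $\lambda\triangleq\tau(D_0^k)/(d+1)$ lies in $(\frac1q,\frac1q+\varepsilon)$ and

$$
\alpha_{d,\mathrm u}>(M(\lambda)-\varepsilon)\,\alpha_\infty.
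$$

**Proof.** Define

$$
F(x)\triangleq-\frac{(q+1)x^q+qx^{q+1}}{2q+1}.
$$

Then $\|F\|=1$ and $F(e^{2\jmath t})=-E(t)$, where $E$ is the arc (5) with $\gamma=1/(2q+1)$. Thus $F(\mathbb T)$ consists of $-E$ and its conjugate. Since $|E|$ decreases and $\angle E$ increases, the largest positive element of $F(\mathbb T)$ is $1/M(1/q)$. By (F2), $F(\overline{\mathbb D})$ misses $(1/M(1/q),\infty)$.

Let $c\in(1,q)$, and apply Lemma 4.1 with $m=J=u_1=1$ and $d_k+1=\lfloor ck\tau_0\rfloor$. Then $\lambda\to1/c<1$, so Theorem 2.4 applies for large $k$. Both parts of Lemma 4.1 together give $1/\alpha_\infty=\|f^{(k)}\|\to1$. By (3), $1/\alpha_{d_k,\mathrm u}$ is a positive element of $f^{(k)}(\overline{\mathbb D})$. Hence *i*) of Lemma 4.1 implies

$$
\liminf_{k\to\infty}\frac{\alpha_{d_k,\mathrm u}}{\alpha_\infty}\ge M(1/q).
$$

Since $M$ is continuous at $1/q$, it suffices to take $c$ close to $q$ and then $k$ large. $\square$

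## V. Conclusions and Future Extensions

For the linearized time-delayed Lur'e model, the condition $d+1\ge\tau(D)$ guarantees a single interval of stabilizing gains, regardless of the plant zeros. For finite-impulse-response plants of order at least three, the condition cannot be relaxed by one step. For high powers of any asymptotically stable denominator, it cannot be relaxed by any fixed fraction. The endpoints of the interval obey an epicycloid bound whose leading constant $\pi^2/8$ is optimal.

The results do not determine $d^*(D)$ for a general fixed denominator, or the best endpoint bound at every value of $\lambda$. Continuous-time and multivariable versions of the threshold are also natural questions.
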